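# An Eighth-Root Law for the Damped Newton Step in Consensus Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a logarithmic factor, how many communication rounds a damped Newton step on the dual of a consensus problem requires. Suppose the damped dual Hessian has condition number at most $1+\kappa$ and the local Hessians lie between $\gamma I$ and $\Gamma I$. Then the worst-case number of rounds is
$$\kappa^{1/4}\min\{\kappa,\Gamma/\gamma\}^{1/8}.$$
This never exceeds $\kappa^{3/8}$, whereas Chebyshev iteration and conjugate gradients give $\kappa^{1/2}$. The upper bound comes from a preconditioner obtained by solving a matrix Riccati equation on the network. It holds for every weighted graph and for non-commuting local Hessians. The lower bound holds for scalar quadratic costs on unweighted graphs, against arbitrary algorithms with messages of unlimited size.

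## 1 Introduction

In consensus optimization, the nodes of a network minimize a sum of private costs while talking only to their neighbors. Tutunov, Bou Ammar and Jadbabaie [1] express agreement as $My=0$, where $M$ applies the graph Laplacian to each coordinate. The dual Hessian is then $-MDM$, with $D$ collecting the inverse local Hessians. This product form lets them compute Newton directions through Laplacian systems.

Their global guarantee uses a very short step. The usual alternative is damping, which replaces $MDM$ by $MDM+\sigma I$. Trust-region, cubic-regularized [2] and gradient-regularized [3] methods all solve systems of this kind. Recent decentralized methods [4, 5] regularize the primal problem and use consensus on the Hessians. In the dual of [1], damping destroys the product form. It also makes the direction depend only weakly on distant nodes, so global mixing is no longer needed. We ask: *how many rounds does the damped direction take?*

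Two families of techniques apply. The first treats $MDM+\sigma I$ as a generic sparse matrix of condition number about $\kappa$. This gives $\kappa^{1/2}$ rounds, and the same decay length for the entries of the inverse [6]. Related locality estimates for network optimization appear in [7, 8]. The second preconditions with the square of a second-order operator, as Braess and Peisker [9] do for plates and Pearson and Wathen [10] do for optimal control. This gives $\kappa^{1/4}$ when all local curvatures are comparable, but returns to $\kappa^{1/2}$ when they vary widely (Section 6). We know of no earlier bound below $\kappa^{1/2}$ that covers all graphs and all local Hessians.

**Contributions:** Let $R=\kappa^{1/4}\min\{\kappa,\Gamma/\gamma\}^{1/8}$. We give *i)* a distributed algorithm that computes the damped direction in $R$ rounds, up to a logarithmic factor, *ii)* a proof that the inverse damped Hessian decays exponentially on the length scale $R$, independently of the network's size and spectral gap, and *iii)* a lower bound of $\Omega(R\log(1/\epsilon))$ rounds for every algorithm. We also show that the standard class of methods that exchange only gradient-type vectors cannot attain $R$.

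## 2 Polynomial Solvers for Linear Systems

We measure accuracy as in [1].

**Definition 1.** Let $K\succ0$ and $Kd=g$. A vector $\tilde d$ is an *$\epsilon$-approximate solution* if $\|\tilde d-d\|_K\le\epsilon\|d\|_K$, where $\|v\|_K^2=v^{\mathsf T}Kv$.

In one *round*, every node sends a message to each neighbor. Local computation is exact and is not counted. We use the standard guarantee for Chebyshev iteration [11].

**Fact 1.** For $0<l\le u$ and $0<\eta\le1/2$, there is an explicit polynomial $\pi$ of degree at most $\sqrt{u/l}\,\log(2/\eta)$ such that $|1-t\pi(t)|\le\eta$ on $[l,u]$.

Applying a polynomial of a matrix requires only matrix–vector products, and no global inner products.

## 3 Damped Global Consensus

Let $\mathcal G$ be a connected graph on $n$ nodes, with edge set $\mathcal E$, weights $w_{ij}>0$ and Laplacian $\mathcal L$. Write $\mu_2$ and $\mu_n$ for the smallest nonzero and the largest eigenvalue of $\mathcal L$. Ordering the variables by node, put $M=\mathcal L\otimes I_p$. The problem is
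$$\min_y\ \sum_{i=1}^n f_i(y_i)\quad\text{s.t.}\quad My=0,\qquad y_i\in\mathbb R^p.$$

### 3.1 Dual Problem

Let $y(\lambda)$ minimize the Lagrangian. The dual function $q$ has gradient $g=My(\lambda)$ and Hessian $-MDM$, where $D$ is block diagonal with blocks $D_i=(\nabla^2f_i(y_i(\lambda)))^{-1}$ [1, Lemma 2]. For $\sigma>0$, the *damped Newton direction* solves
$$Kd=g,\qquad K=MDM+\sigma I. \tag{1}$$
Node $i$ starts with $y_i$ and $D_i$, and must output its own block of an approximate solution.

**Assumption 1.** The $D_i$ are symmetric, with $\Gamma^{-1}I\preceq D_i\preceq\gamma^{-1}I$ and $0<\gamma\le\Gamma\le\infty$. All nodes know $\sigma,\gamma,\Gamma,n$ and a number $\mu\ge\max\{\mu_n,\sqrt{\sigma\gamma}\}$.

The case $\Gamma=\infty$ allows singular $D_i$, which arise as generalized Hessians when the costs are not smooth. Define
$$\kappa=\frac{\mu^2}{\sigma\gamma},\qquad h=\min\Big\{\kappa,\frac\Gamma\gamma\Big\},\qquad R=\kappa^{1/4}h^{1/8}.$$
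Then $\sigma I\preceq K\preceq(1+\kappa)\sigma I$. We also use three scales,
$$\alpha=\sqrt{\sigma\gamma},\qquad\beta=\alpha\sqrt h,\qquad a=\sqrt{\alpha\beta}.$$
They satisfy $\alpha\le a\le\beta\le\mu$ and $\sqrt{\mu/a}=\kappa^{1/4}h^{-1/8}$.

### 3.2 Reduction to a Squared Laplacian

Obtain $E_i$ from $D_i$ by replacing each eigenvalue $\delta$ with $\min\{\sigma/\delta,\mu^2\}$. Put $T_i=(D_iE_i/\sigma)^{1/2}$. Let $E$ and $T$ be the corresponding block-diagonal matrices, and let $S=E+TM^2T$.

**Lemma 1.** *We have $\alpha^2I\preceq E\preceq\beta^2I$, and*
$$K^{-1}=\sigma^{-1}\big(I-MTS^{-1}TM\big),\qquad \tfrac13(M^2+E)\preceq S\preceq3(M^2+E).$$

It therefore suffices to precondition $M^2+E$.

## 4 Distributed Damped Newton for General Consensus

We look for a preconditioner $(M+X)^2$, where $X$ is block diagonal with symmetric blocks. Write $(\mathcal LX)_i=\sum_jw_{ij}(X_i-X_j)$.

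**Lemma 2.** *For every $x\in\mathbb R^{np}$,*
$$\|(M+X)x\|^2=\|Mx\|^2+\sum_i x_i^{\mathsf T}\big[(\mathcal LX)_i+X_i^2\big]x_i+\sum_{\{i,j\}\in\mathcal E}w_{ij}(x_i-x_j)^{\mathsf T}(X_i+X_j)(x_i-x_j).$$

This is a matrix-valued graph version of the classical expansion of a squared Schrödinger operator. Expansions of this kind underlie factorization proofs of Rellich inequalities [12].

The last sum is nonnegative whenever $X\succeq0$, even if the blocks do not commute. We control the middle sum by choosing $X$ to solve the *network Riccati equation*
$$(\mathcal LX)_i+X_i^2=E_i+a^2I,\qquad i=1,\dots,n. \tag{2}$$
Call $X$ *admissible* if, at every node, $aI\preceq X_i\preceq2\beta I$ and the two sides of (2) differ by at most $a^2$ in operator norm.

**Lemma 3.** *An admissible $X$ can be computed in $O\big(\sqrt{\mu/a}\,\log(2np\kappa)\big)$ rounds, with one $p\times p$ matrix per message.*

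**Lemma 4.** *Every admissible $X$ satisfies*
$$M^2+E\preceq(M+X)^2\preceq5\sqrt h\,(M^2+E),\qquad aI\preceq M+X\preceq3\mu I.$$

The shift $a^2I$ in (2) is the source of the gain. The edge sum in Lemma 2 already costs a factor $\sqrt h$. The shift also costs $\sqrt h$, but the two losses add rather than multiply. In return, the lower bound on $M+X$ rises from $\alpha$ to $\alpha h^{1/4}$, so the preconditioner is cheaper to invert.

**Algorithm 1: Damped Newton direction**

1. Compute $g=My$. Each node forms $E_i$ and $T_i$.
2. Compute an admissible $X$.
3. Let $Z=\pi_1(M+X)$, where $\pi_1$ comes from Fact 1 on $[a,3\mu]$ with accuracy $1/2$.
4. Let $\pi_2$ come from Fact 1 on $[1/(60\sqrt h),\,7]$ with accuracy $\eta=\epsilon/(1+\kappa)$.
5. Return $\tilde d=Pg$, where $P=\sigma^{-1}\big(I-MTZ\,\pi_2(ZSZ)\,ZTM\big)$.

The operators $Z$ and $P$ are applied to vectors and never formed. A multiplication by $M$ takes one round, and all other operations are local.

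## 5 Convergence Guarantees

**Theorem 1.** *Under Assumption 1, for $0<\epsilon\le1/2$, Algorithm 1 returns an $\epsilon$-approximate solution of (1). It has two phases:*

- ***Setup phase:*** *$O\big(\kappa^{1/4}h^{-1/8}\log(2np\kappa)\big)$ rounds, with messages in $\mathbb R^{p\times p}$.*
- ***Solve phase:*** *$O\big(R\log(\kappa/\epsilon)\big)$ rounds, with messages in $\mathbb R^p$.*

Since $P$ has bounded range, we also obtain a decay estimate that involves neither $n$ nor $p$.

**Corollary 1.** *There is an absolute constant $C$ such that, for all node sets $U,W$ at hop distance $r$,*
$$\big\|(K^{-1})_{U,W}\big\|\le4\sigma^{-1}e^{-r/(CR)}.$$

This has a nonlinear consequence. Suppose the $f_i$ are $C^2$ with $\gamma I\preceq\nabla^2f_i\preceq\Gamma I$. The method of multipliers maps $\lambda_0$ to the maximizer of $q(\lambda)-\frac\sigma2\|\lambda-\lambda_0\|^2$, and this map has Jacobian $\sigma K^{-1}$. Integrating along a segment, a change $v$ of $\lambda_0$ supported on $W$ moves the output on $U$ by at most $4e^{-r/(CR)}\|v\|$.

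The next theorem shows that both exponents in $R$ are optimal.

**Theorem 2.** *Prescribe $\kappa\ge10^8$, $\Gamma/\gamma\ge10^8$ and $0<\epsilon\le1/2$. There are a connected unweighted graph on $\kappa^{O(1)}\log(1/\epsilon)$ nodes and scalar curvatures $c_i$, satisfying Assumption 1 with these values and with $\mu\le2\mu_n$, for which the following holds.*

*Consider the costs $f_i(x)=\frac12c_i(x-y_i)^2$ at $\lambda=0$. Any algorithm that, for every $y\in\mathbb R^n$, returns an $\epsilon$-approximate solution of (1) with probability at least $3/4$ needs $\Omega(R\log(1/\epsilon))$ rounds. This is true even if messages are unlimited and every node knows the graph and all the $c_i$.*

For $\epsilon\le1/\kappa$, the two theorems agree on these instances up to a constant factor.

The hard network is a chain of wide segments, each of length about $\kappa^{1/4}h^{-1/8}$, joined through layers of high curvature. A disturbance changes sign from one segment to the next and survives for about $h^{1/4}$ segments. These two numbers match the inner and outer iteration counts of Algorithm 1.

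## 6 Evaluation

Our comparison is analytical. The table omits constants and logarithms.

| Method | Outer iterations | Rounds per iteration | Total | Total for $h=\kappa$ |
|---|---|---|---|---|
| Chebyshev on $K$ | $\kappa^{1/2}$ | $1$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
| Constant shift, $X=\beta I$ | $h^{1/2}$ | $\kappa^{1/4}h^{-1/4}$ | $\kappa^{1/4}h^{1/4}$ | $\kappa^{1/2}$ |
| Matching as in [10], $X=E^{1/2}$ | $h^{1/4}$ | $\kappa^{1/4}$ | $\kappa^{1/4}h^{1/4}$ | $\kappa^{1/2}$ |
| Algorithm 1 | $h^{1/4}$ | $\kappa^{1/4}h^{-1/8}$ | $\kappa^{1/4}h^{1/8}$ | $\kappa^{3/8}$ |

The second row follows from $M^2+E\preceq(M+\beta I)^2\preceq2h(M^2+E)$. For the third, put $A_0=M+E^{1/2}\succeq\alpha I$. Then $E\preceq\beta A_0\preceq\sqrt h\,A_0^2$ and $M^2\preceq2A_0^2+2E$, so $\frac12A_0^2\preceq M^2+E\preceq5\sqrt h\,A_0^2$.

**Methods that exchange only gradient-type vectors:** In the model of Scaman et al. [13], nodes form linear combinations of local gradients, gradients of local conjugates, and vectors received from neighbors. They prove that, for prescribed $\mu_n/\mu_2$ and large $\Gamma/\gamma$, there are a weighted network and high-dimensional quadratic costs on which such methods need $\Omega\big(\sqrt{(\Gamma/\gamma)(\mu_n/\mu_2)}\,\log(1/\epsilon)\big)$ rounds to solve the consensus problem as $\epsilon\to0$.

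On their instance, take $\mu=\mu_n$ and $\sigma=\mu_2^2/\Gamma$. Every nonzero eigenvalue of $MDM$ is then at least $\sigma$. An exact damped step $d$ therefore at least halves the dual error in the $MDM$-seminorm, and $\|d\|_K$ is at most that error. Hence a $1/4$-approximate step contracts the error by $3/4$.

Such a step must consequently cost
$$\Omega\Big(\sqrt{(\Gamma/\gamma)(\mu_n/\mu_2)}\Big)=\Omega\big(\kappa^{1/4}h^{1/4}\big)$$
rounds in their model. Algorithm 1 passes this barrier because its setup phase exchanges curvature.

## 7 Conclusions & Future Work

The damped dual Newton direction has worst-case range $\kappa^{1/4}\min\{\kappa,\Gamma/\gamma\}^{1/8}$, and a Riccati preconditioner computes it in that many rounds up to a logarithm. The result concerns one step, so it can be used inside any outer method that supplies $\sigma$.

We have not determined the best use of a large spectral gap, $\mu_2^2\gg\sigma\gamma$. It is also open whether the exact nonlinear multiplier step can be computed equally fast with short messages.

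# Appendix

## A Synopsis

Section B proves Lemma 1, and Section C proves Lemmas 2–4. Section D proves Theorem 1 and Corollary 1. Section E constructs a slowly decaying solution on a line, which Section F uses to prove Theorem 2.

## B Proof of the Reduction

*Proof of Lemma 1.* The eigenvalues of $E$ lie between $\min\{\sigma\gamma,\mu^2\}=\alpha^2$ and $\min\{\sigma\Gamma,\mu^2\}=\beta^2$. The matrices $D,E,T$ commute, and $D=\sigma TE^{-1}T$. Thus $K=\sigma(I+MTE^{-1}TM)$, and the Woodbury identity gives the formula for $K^{-1}$.

In a common eigenbasis, each eigenvalue of $T$ lies in $[0,1]$. It equals $1$ unless the corresponding eigenvalue of $E$ is $\mu^2$. Therefore
$$\|MTx-Mx\|^2\le\mu^2\|(I-T)x\|^2\le x^{\mathsf T}Ex.$$
So each of $\|MTx\|^2$ and $\|Mx\|^2$ is at most twice the other plus $2x^{\mathsf T}Ex$. Adding $x^{\mathsf T}Ex$ proves both inequalities for $S$. ∎

## C Proof of the Preconditioner Properties

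*Proof of Lemma 2.* The cross term in $\|Mx+Xx\|^2$ is
$$2\langle Xx,Mx\rangle=\sum_{\{i,j\}\in\mathcal E}2w_{ij}(X_ix_i-X_jx_j)^{\mathsf T}(x_i-x_j).$$
Since the blocks are symmetric,
$$2(X_ix_i-X_jx_j)^{\mathsf T}(x_i-x_j)=(x_i-x_j)^{\mathsf T}(X_i+X_j)(x_i-x_j)+x_i^{\mathsf T}(X_i-X_j)x_i+x_j^{\mathsf T}(X_j-X_i)x_j.$$
Summed over the edges with their weights, the last two terms give $\sum_ix_i^{\mathsf T}(\mathcal LX)_ix_i$. ∎

*Proof of Lemma 3.* Put $F_i=E_i+a^2I$, so that $a^2I\preceq F_i\preceq4\beta^2I$. Let $\mathcal B$ be the compact convex set of all $X$ with $aI\preceq X_i\preceq2\beta I$ for every $i$.

**Existence.** With $w_i=\sum_jw_{ij}$, consider the continuous map
$$X_i\ \longmapsto\ \Big(F_i+\sum_jw_{ij}X_j+\tfrac14w_i^2I\Big)^{1/2}-\tfrac12w_iI.$$
For $X\in\mathcal B$, the matrix under the root has spectrum in $[(a+w_i/2)^2,(2\beta+w_i/2)^2]$. So the map preserves $\mathcal B$, and Brouwer's theorem gives a fixed point $X^\star\in\mathcal B$. Squaring $X_i^\star+\frac12w_iI$ shows that $X^\star$ solves (2).

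**Computation.** Let $\varphi(t)=t^3/3$ on $[a,2\beta]$, continued outside this interval by its second-order Taylor polynomials at the endpoints. Then $2a\le\varphi''\le4\beta$. For tuples of symmetric matrices, define
$$\Phi(X)=\tfrac12\sum_{\{i,j\}\in\mathcal E}w_{ij}\|X_i-X_j\|_F^2+\sum_i\operatorname{tr}\big(\varphi(X_i)-F_iX_i\big).$$
The trace of a convex function of a symmetric matrix is convex. Applying this to $\varphi(t)-at^2$ and $2\beta t^2-\varphi(t)$ shows that $\Phi$ is $2a$-strongly convex and $5\mu$-smooth in the Frobenius norm, since $\mu+4\beta\le5\mu$.

The gradient of $\Phi$ has blocks $(\mathcal LX)_i+\varphi'(X_i)-F_i$, and takes one round to evaluate. On $\mathcal B$ it equals the residual of (2), so $X^\star$ is the minimizer.

Run Nesterov's method with constant momentum from $X_i=aI$. With $\chi=5\mu/(2a)$, its standard guarantee [14, §2.2] gives
$$\|X^{(m)}-X^\star\|_F^2\le(1+\chi)\,e^{-m/\sqrt\chi}\cdot4\beta^2np.$$
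Since $\mu/a\le\sqrt\kappa$, the distance is at most $a^2/(5\mu)$ after $O(\sqrt{\mu/a}\log(2np\kappa))$ steps.

Each node then clips the eigenvalues of its block to $[a,2\beta]$. This is the Frobenius projection onto $\mathcal B$, so the distance to $X^\star$ does not increase. By smoothness, the residual has Frobenius norm at most $a^2$. The result is admissible. ∎

*Proof of Lemma 4.* Admissibility gives
$$E_i\preceq(\mathcal LX)_i+X_i^2\preceq E_i+2\alpha\beta I\preceq(1+2\sqrt h)E_i.$$
The edge sum in Lemma 2 is nonnegative, and it is at most
$$4\beta\,x^{\mathsf T}Mx\le\frac{2\beta}{\alpha}\,x^{\mathsf T}(M^2+\alpha^2I)x\le2\sqrt h\;x^{\mathsf T}(M^2+E)x.$$
Hence $M^2+E\preceq(M+X)^2\preceq(1+4\sqrt h)(M^2+E)$, and $1+4\sqrt h\le5\sqrt h$. The bounds on $M+X$ follow from $0\preceq M\preceq\mu I$ and $aI\preceq X\preceq2\mu I$. ∎

## D Proof of the Round Complexity

*Proof of Theorem 1.* Put $A=M+X$. The matrix $Z$ commutes with $A$, and $ZA$ has spectrum in $[1/2,3/2]$. Lemmas 1 and 4 give $A^2/(15\sqrt h)\preceq S\preceq3A^2$. Consequently
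$$\frac1{60\sqrt h}I\preceq ZSZ\preceq\frac{27}4I.$$
Since $S^{-1}=Z(ZSZ)^{-1}Z$, the choice of $\pi_2$ implies
$$-\eta S^{-1}\preceq S^{-1}-Z\pi_2(ZSZ)Z\preceq\eta S^{-1}.$$
Lemma 1 and $K^{-1}\succ0$ give $MTS^{-1}TM\preceq I$. Therefore
$$\|P-K^{-1}\|\le\eta/\sigma. \tag{3}$$
As $\|K\|\le(1+\kappa)\sigma$,
$$\|\tilde d-d\|_K\le\big\|K^{1/2}(P-K^{-1})K^{1/2}\big\|\,\|d\|_K\le(1+\kappa)\eta\,\|d\|_K=\epsilon\|d\|_K.$$

Applying $Z$ takes $O(\sqrt{\mu/a})=O(\kappa^{1/4}h^{-1/8})$ rounds, and applying $S$ takes two. The degree of $\pi_2$ is $O(h^{1/4}\log(2/\eta))$. So applying $P$ takes at most $CR\log(2/\eta)$ rounds, for an absolute constant $C$. Lemma 3 accounts for the setup phase. ∎

*Proof of Corollary 1.* Fix an admissible $X$. Estimate (3) holds for every $\eta\le1/2$, and $P_{U,W}=0$ whenever $r>CR\log(2/\eta)$. If $r>CR\log4$, let $\eta$ decrease to $2e^{-r/(CR)}$. Otherwise the claim follows from $\|K^{-1}\|\le1/\sigma$. ∎

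## E Proof of Slow Decay on a Line

Let $k\ge10$ and $\ell\ge2\sqrt k$ be integers. Put
$$s=\frac1k,\qquad t=1-s,\qquad\rho=1-2s,\qquad\tau=k\ell^2,\qquad\theta=\frac{\ell^2}k,\qquad w=\frac1{2k\ell}.$$
Call $j\in\mathbb Z$ a *junction* if $\ell+1$ divides $j$, and *wide* otherwise. On sequences, define
$$(Lx)_j=\sum_{j'=j\pm1}\omega(j,j')(x_j-x_{j'}).$$
The rate $\omega(j,j')$ is $1$ between wide sites, $w$ from a wide site to a junction, and $4/\theta$ from a junction to a wide site.

**Lemma 5.** *There are an $(\ell+1)$-periodic sequence $e$, with $1/(2\tau^2)\le e_j\le45k^4/\tau^2$, and a sequence $d$ such that*
$$L(e^{-1}Ld)+d=0,\qquad d_{j+\ell+1}=-\rho\,d_j,\qquad d_0=1,\qquad|d_j|\le1\ \ (1\le j\le\ell).$$

*Proof.* We construct $x$ and $d$ with $Lx=d$, and then define $e=-Ld/x$.

**Step 1: one segment.** Let $G$ invert $L$ on $\{1,\dots,\ell\}$, with zero boundary values at $0$ and $\ell+1$. Its entries are nonnegative. It commutes with the reflection $j\mapsto\ell+1-j$, to which "even" and "odd" refer in this proof. Direct substitution shows that $u=G\mathbf 1$ is
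$$u_j=\tau+\tfrac12(j-1)(\ell-j)\in[\tau,\,(1+s/8)\tau].$$

Let $\psi$ solve $L\psi=0$ on the segment, with boundary values $1$ and $-1$. For $1\le j\le\ell$,
$$\psi_j=\frac{\ell+1-2j}{\ell-1+2/w}.$$
So $\psi$ is odd, $\psi_1\ge0$, and $|\psi_j|\le s/4$ on the segment.

Each column of $G$ is the potential of a unit current, so it changes by at most $1$ between adjacent wide sites. The odd vector $v=G\psi$ thus has increments at most $\ell s/4$, which gives $|v_j|\le\theta/8$.

Finally, define the even vectors $b=s(\mathbf 1-u/(2\tau))$ and $z=Gb$. Since $s\le1/10$ and $s\tau=\ell^2$,
$$0.49s\le b_j\le0.5s,\qquad0.49\ell^2\le z_j\le0.51\ell^2.$$

**Step 2: the sequences.** For a number $\xi$ to be chosen, set $d_0=1$ and $x_0=-\xi$. On $\{1,\dots,\ell\}$, set
$$d=b+t\psi,\qquad x=z+tv-\xi(s\mathbf 1+t\psi).$$
In particular $|d_j|\le1$ there. Extend both sequences to $\mathbb Z$ with the factor $-\rho$ per period.

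The function $s\mathbf 1+t\psi$ is harmonic on the segment, with boundary values $1$ and $-\rho$. Also $d=(s\mathbf 1+t\psi)-su/(2\tau)$. Hence
$$(Lx)_j=d_j,\qquad(Ld)_j=-\frac s{2\tau}\qquad(1\le j\le\ell). \tag{4}$$

**Step 3: the junction.** Let $\phi$ be any sequence with the factor $-\rho$ per period, and let $\phi^+$ and $\phi^-$ be its even and odd parts on the segment. Then $\phi_{-1}=-(\phi_1^+-\phi_1^-)/\rho$, so
$$(L\phi)_0=\frac8\theta\Big(\phi_0+\frac s\rho\phi_1^+-\frac t\rho\phi_1^-\Big). \tag{5}$$
Using $\rho+s^2=t^2$, the remaining equation $(Lx)_0=1$ holds exactly when
$$\xi=\frac{sz_1-t^2v_1-\rho\theta/8}{t^2(1-\psi_1)}.$$
We take this value. The numerator lies in $[0.24\theta,0.64\theta]$ and the denominator in $[0.78,1]$. So $\theta/5\le\xi\le\theta$.

**Step 4: the coefficients.** On the segment,
$$|x_j-z_j|\le\theta/8+\tfrac54s\theta\le\ell^2/40,$$
so $\ell^2/4\le x_j\le\ell^2$. By (4),
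$$e_j=\frac{s}{2\tau x_j}\in\Big[\frac1{2\tau^2},\frac2{\tau^2}\Big]\qquad(1\le j\le\ell).$$
By (5), $(Ld)_0=\frac8\theta(1+sb_1/\rho-t^2\psi_1/\rho)$, which lies in $[7/\theta,9/\theta]$. Since $\theta=\tau/k^2$,
$$e_0=\frac{(Ld)_0}{\xi}\in\Big[\frac{7k^4}{\tau^2},\frac{45k^4}{\tau^2}\Big].$$
The ratio $e=-Ld/x$ is periodic, and $L(e^{-1}Ld)=-Lx=-d$. ∎

## F Proof of the Lower Bound

*Proof of Theorem 2.* Choose
$$k=\big\lfloor(h/2^{13})^{1/4}\big\rfloor,\qquad\ell=\big\lfloor(\kappa/(32k^2))^{1/4}\big\rfloor.$$
Then $k\ge10$. Since $\kappa\ge h\ge2^{13}k^4$, we have $\ell\ge\lfloor4\sqrt k\rfloor\ge2\sqrt k$, so Section E applies. Moreover,
$$k\ell\ge120,\qquad k\ell=\Omega(R),\qquad\kappa/16\le32\tau^2\le\kappa.$$

**Step 1: the network.** Let $N=2Q(\ell+1)$, for an integer $Q$ fixed below. The graph has layers $j=-N,\dots,N$.

- A wide layer has $8k^2\ell^2$ nodes, and a junction layer has $\ell^3$ nodes.
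- Adjacent wide layers are joined by a connected $2\tau$-regular bipartite graph, for example a circulant one.
- A junction layer is joined to each adjacent layer by $\ell^2$ disjoint complete bipartite graphs, each with $\ell$ junction nodes and $8k^2$ wide nodes.

The graph is connected. Since $2\tau w=\ell$ and $2\tau\cdot4/\theta=8k^2$, its Laplacian acts on layer-constant vectors as $2\tau L$, except at the two end layers. The maximum degree is $4\tau$, so $\mu=8\tau$ satisfies $\mu_n\le\mu\le2\mu_n$.

Set $\sigma=1$. Give each node of layer $j$ the curvature $4\tau^2e_{|j|}\in[2,180k^4]$. The prescribed $\kappa$ corresponds to $\gamma=\mu^2/\kappa\in[1/8,2]$, and then $\Gamma\ge h/8\ge1024k^4$. So Assumption 1 holds. On layer-constant vectors, $K$ acts as $Le^{-1}L+I$ at the layers $3\le j\le N-2$.

Let $\mathcal S$ be the space of layer-constant vectors that are odd under $j\mapsto-j$. It is invariant under $\mathcal L$ and $K$. Say that a vector has *radius* $J$ if it vanishes on all layers with $|j|>J$.

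**Step 2: what an algorithm implies.** Suppose an algorithm as in the theorem uses $r$ rounds.

*Claim.* If $g\in\mathcal S$ has radius $J$, then $Kd=g$ has an $\epsilon$-approximate solution in $\mathcal S$ of radius $J+r$.

To see this, write $g=\mathcal Ly$ with $y\in\mathcal S$, which is possible because $\mathcal S\perp\mathbf 1$. Working inward from the end layers, $y$ equals a constant $y_+$ on the layers $j\ge J$, and a constant $y_-$ on the layers $j\le-J$.

Run the algorithm with the same random choices on the three inputs $y$, $y_+\mathbf 1$ and $y_-\mathbf 1$. With probability at least $1/4$, all three runs succeed; fix such random choices. The constant inputs have zero gradient, so their only valid output is zero. On input $y$, a node with $|j|>J+r$ sees the same data as in one of the constant runs, and so it outputs zero.

Finally, project the output orthogonally onto $\mathcal S$. This projection commutes with $K$, so it does not increase the error. It does not increase the radius either. This proves the claim.

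The residual of the resulting solution lies in $\mathcal S$ and has radius $J+r+2$, so the claim can be applied to it in turn. Starting from $g\in\mathcal S$ of radius $2$, and repeating $m\ge0$ times, we obtain $d^{(m)}$ of radius $m(r+2)$ with
$$\|K^{-1}g-d^{(m)}\|\le\epsilon^m\|K^{-1}g\|_K\le\epsilon^m\|g\|. \tag{6}$$
Both inequalities use $K\succeq I$.

**Step 3: comparison with the slow solution.** Let $\hat d\in\mathcal S$ agree with the sequence $d$ of Lemma 5 on the layers $1,\dots,N$. Then $K\hat d=g+g'$, where $g\in\mathcal S$ has radius $2$ and $g'$ is supported on $|j|\ge N-1$.

The layer sizes and $\|K\|$ are polynomial in $\kappa$. So there is $B=\kappa^{O(1)}$, with $B\ge1$ and independent of $Q$, such that
$$\|g\|\le B,\qquad\|g'\|\le B\rho^{2Q}.$$
Choose
$$Q=\lceil k\log(2B/\epsilon)\rceil,\qquad m=\lfloor Q\ell/(r+2)\rfloor.$$
The graph then has the stated size, and $\rho^Q\le1/(2B)$.

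On layer $Q(\ell+1)$, the vector $d^{(m)}$ vanishes, while the entries of $\hat d$ have modulus $\rho^Q$. By (6) and $\|\hat d-K^{-1}g\|\le\|g'\|$,
$$\rho^Q\le B\rho^{2Q}+B\epsilon^m\le\tfrac12\rho^Q+B\epsilon^m.$$
Hence
$$\epsilon^m\ge\frac{\rho^Q}{2B}\ge\rho^{2Q}\ge e^{-5Q/k}.$$
Together with $Q\ge k\log(1/\epsilon)$, this gives $m+1\le6Q/(k\log(1/\epsilon))$. Therefore
$$r+2>\frac{Q\ell}{m+1}\ge\frac{k\ell}6\log\frac1\epsilon.$$
Since $k\ell\ge120$ and $\epsilon\le1/2$, we conclude that $r\ge\frac18k\ell\log(1/\epsilon)=\Omega(R\log(1/\epsilon))$. ∎
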